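\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\expit}{\mathrm{expit}}

\title{\bf Orthogonalizing Covariate Adjusted Estimators for Continuously
Monitored, Information Adaptive Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate adjustment can shorten a randomized trial, but adjusted estimators may lack the independent increments on which standard stopping boundaries rest. Van Lancker, Betz and Rosenblum restored this property by orthogonalization, for a fixed number of analyses at fixed times. Two obstacles separate that result from continuous monitoring. First, we show that their statistic can be asymptotically biased once the number of analyses is of order $\sqrt n$. Second, analysis times that are determined by accruing information are random. We overcome both by orthogonalizing against the whole past path of the estimator, with a bound on the sum of the absolute weights. With any constant bound, Brownian efficacy boundaries control the asymptotic Type~I error for arbitrarily many data dependent analyses. No rate or nonsingularity condition is needed. With a slowly growing bound, the new estimators have independent increments and retain all the information in the path. If that information is continuous in time, their score process converges to Brownian motion. For the standardized logistic regression estimator we verify all conditions. We also give an explicit misspecification condition under which the variance at the interim analyses is strictly smaller than after the earlier orthogonalization.
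\end{abstract}

\section{Introduction}

Adjusting for prognostic baseline variables and stopping early are two ways to make a randomized trial more efficient. The usual stopping boundaries, such as those of Lan and DeMets (1983), are computed for a Brownian motion indexed by information. Semiparametric efficient estimators have the corresponding covariance structure, called independent increments (Scharfstein et al., 1997; Jennison and Turnbull, 1997). Estimators built from misspecified working models need not have it.

Van Lancker, Betz and Rosenblum (2022), henceforth VBR, gave a general remedy. At each of $K$ fixed times they take the minimum variance affine combination of the estimates from the analyses so far. Their Theorem~1 states that this turns regular, asymptotically linear (RAL) estimators into RAL estimators with independent increments, monotone information and no larger variance. Tsiatis and Davidian (2025) characterized the sequential linear combinations that have independent increments and found the most powerful ones, again for fixed $K$ and a covariance matrix of full rank. Mathis and Waudby-Smith (2026) obtained guarantees that are uniform in the number of analyses. These concern averages of independent or martingale dependent terms, for which no orthogonalization is required.

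The first obstacle to monitoring a general RAL estimator continuously is that the orthogonalizing weights are estimated. Their errors accumulate over the analyses. We show that this can drive the Type~I error to one when $K/\sqrt n\to\infty$, even for an average of bounded variables.

The second obstacle is the timing of the analyses. In an information adaptive design (Mehta and Tsiatis, 2001), an analysis takes place when the estimated information reaches a threshold. VBR assume that these times converge and that their randomness does not affect the limit distribution, and they conjecture that monitoring on a fine grid meets these assumptions.

We propose to combine the estimates from \emph{all} earlier times, whether or not an analysis took place then, subject to an $\ell_1$ bound on the weights. Our Theorem~\ref{th:main} extends the theorem of VBR to a continuum of times, to singular covariances and to data dependent analyses. The resulting information is never below theirs, can be strictly above it, and is the most that the limiting path of the estimator provides.

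Several ingredients have earlier sources. Fan et al.\ (2012) used an $\ell_1$ bound to stop the accumulation of covariance estimation error in portfolio selection. Best linear estimation of the mean of a process with known covariance, and its sufficiency in the Gaussian case, go back to Grenander (1950) and Parzen (1961). Burdon et al.\ (2022) gave conditions under which standard boundaries are conservative for a particular estimator without independent increments. Bias from estimated optimal weights is familiar in moment estimation (Altonji and Segal, 1996). What we add is a limit theory, uniform in time, for weights that are estimated from the same data to which they are applied.

Section~\ref{sec:data} sets out the assumptions. Section~\ref{sec:orth} gives the method and its properties, and Section~\ref{sec:inf} treats information adaptive designs. Section~\ref{sec:stand} applies the results to a covariate adjusted estimator. Section~\ref{sec:disc} discusses limitations. Proofs are in the appendices.

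\section{Data Structure, Estimands and Estimators}\label{sec:data}

\subsection{Data Structure}

We work in the framework of Scharfstein et al.\ (1997) and VBR. The participants' records $X_1,\dots,X_n$ are independent with common law $P_0$. A record contains an entry time $E$, baseline variables $W$, a randomized arm $A\in\{0,1\}$ and follow-up data. The calendar period $[0,T]$ stays fixed as $n\to\infty$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_0)$, and $\Gn f=n^{-1/2}\sum_i f(X_i)$ for $f$ of mean zero. Outer probability is understood where measurability is in question. Asymptotic variance always means the variance of the limit law.

\subsection{Estimands and Estimators}

The estimand $\theta$ is real valued and pathwise differentiable, and $\theta_0=\theta(P_0)$ is its null value. Fix a submodel through $P_0$, differentiable in quadratic mean with score $g$, along which $\theta$ has derivative $1$. The local alternative with parameter $\tau$ is the point $\tau/\sqrt n$ of this submodel, so that $\tau=0$ gives $P_0$.

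Let $\T\subset[0,T]$ be any nonempty set of times, for instance a finite set or an interval $[t_0,T]$. For $t\in\T$, let $\widehat\theta_t$ be a prespecified estimator that uses the data available at time $t$. We assume the following under $P_0$.
\begin{enumerate}
\item[(A1)] Each $\widehat\theta_t$ is RAL, with influence function $\phi_t$. We put $\Sigma(s,t)=\langle\phi_s,\phi_t\rangle$.
\item[(A2)] The process $\sqrt n(\widehat\theta_t-\theta_0)$ converges in distribution in $\ell^\infty(\T)$ to a tight limit $G$.
\item[(A3)] There is a positive semidefinite kernel $\widehat\Sigma$, with $\widehat\Sigma(s,t)$ computable at time $\max(s,t)$, such that $\sup_{s,t}|\widehat\Sigma(s,t)-\Sigma(s,t)|\to0$ in probability.
\end{enumerate}
The process $G$ is then centered Gaussian with covariance $\Sigma$, and regularity gives $\langle\phi_t,g\rangle=1$. For finite $\T$, (A2) follows from (A1), and nothing is assumed beyond the conditions of VBR. The usual choice in (A3) is the sandwich estimator $n^{-1}\sum_i\widehat\phi_{s,i}\widehat\phi_{t,i}$, where $\widehat\phi_{t,i}$ is the estimate of $\phi_t(X_i)$ made at time $t$. The information of the original estimator is $\widehat\I_t=n/\widehat\Sigma(t,t)$.

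\section{Orthogonalizing Estimators in Continuous Time}\label{sec:orth}

We first show that the existing method cannot simply be run with more and more analyses. Suppose that $P(A=1)=2/3$ by design. Let the outcome $Y$ be Bernoulli with mean $\gamma\in(0,1)$ and independent of $A$, so that the risk difference is zero. Outcomes arrive in an order that is independent of $(A_i,Y_i)_{i\le n}$. Estimate the risk difference by the running average of the inverse probability weighted contrasts
\[
V=Y\{3A/2-3(1-A)\}.
\]

\begin{proposition}[Breakdown With Many Analyses]\label{pr:fail}
Let analyses take place after $n_1<\dots<n_K=n$ outcomes, where $K$ may depend on $n$, $n_0=0$ and $\min_k(n_k-n_{k-1})/\log n\to\infty$. Let $Z^{\mathrm{VBR}}_K$ be the last orthogonalized Wald statistic of VBR, computed with the sandwich estimator. Then
\[
Z^{\mathrm{VBR}}_K=\xi_n+\frac{K}{\sqrt{2\gamma n}}+o_P\Big(1+\frac K{\sqrt n}\Big),
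\]
where $\xi_n$ converges in distribution to $N(0,1)$.
\end{proposition}

Thus the statistic is asymptotically standard normal exactly when $K=o(\sqrt n)$. If $K/\sqrt n\to\infty$, a design with no futility stopping and a bounded last critical value rejects the true null hypothesis with probability tending to one.

\subsection{Method for Orthogonalizing a Path of RAL Estimators}

For a finitely supported vector $w=(w_s)_{s\in\T}$, write $|w|_1=\sum_s|w_s|$, $\phi_w=\sum_sw_s\phi_s$ and $G_w=\sum_sw_sG(s)$. For $1\le L\le\infty$, let
\[
\W_t(L)=\Big\{w:\ w_s=0\text{ for }s>t,\quad \sum_sw_s=1,\quad |w|_1\le L\Big\}.
\]
The bound serves two purposes. It limits the amplification of errors in $\widehat\theta_s$ and $\widehat\Sigma$, however many estimates are combined. It also leaves the sets $\W_t(L)$ convex and increasing in $t$. We will see that this forces the correlations of the minimizers to be at least those of standardized Brownian motion, which is the conservative direction for an efficacy boundary.

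Choose a finite bound $L_n\ge1$ in advance. At time $t$, proceed as follows.
\begin{enumerate}
\item Compute $\widehat\theta_s$ and $\widehat\Sigma(s,s')$ for $s,s'\le t$. This can be done retrospectively from dated records.
\item Compute
\[
\widehat v_t=\inf_{w\in\W_t(L_n)}\sum_{s,s'}w_sw_{s'}\widehat\Sigma(s,s'),
\]
and any $\widehat w_t\in\W_t(L_n)$ that attains the infimum to within $1/n$.
\item Set $\widetilde\theta_t=\sum_s\widehat w_{t,s}\widehat\theta_s$ and $\widetilde\I_t=n/\widehat v_t$.
\item Form $\widetilde Z_t=\widetilde\I_t^{1/2}(\widetilde\theta_t-\theta_0)$ and the score statistic $\widetilde S_t=n^{-1/2}\widetilde\I_t(\widetilde\theta_t-\theta_0)$.
\end{enumerate}
When the estimates change only as new observations arrive, Step~2 is a finite convex quadratic program.

To say how fast $L_n$ may grow, define
\[
\Omega(\delta)=\sup\{|G_w|:\ |w|_1\le1,\ \|\phi_w\|<\delta\},\qquad \omega(\delta)=\E\,\Omega(\delta).
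\]
Call a sequence $r_n\to0$ with $r_n\ge1/n$ an \emph{error rate} if, for each $n$, the data can be coupled with a copy of $G$ so that
\begin{equation}\label{eq:rate}
\sup_t|\sqrt n(\widehat\theta_t-\theta_0)-G(t)|+\sup_{s,t}|\widehat\Sigma(s,t)-\Sigma(s,t)|=O_P(r_n).
\end{equation}
Call $L_n$ \emph{admissible} if $L_n\{\sqrt{r_n}+\omega(\sqrt{r_n})\}\to0$ for some error rate.

\begin{lemma}[Choice of the Bound]\label{le:adm}
(i) Under (A1)--(A3) there is a sequence $\bar L_n\to\infty$ such that every $L_n=O(\bar L_n)$ is admissible. In particular, every constant is admissible.

(ii) Assume (A1) and (A3). Suppose that $\{\phi_t\}$ is uniformly bounded and pointwise measurable, and that for some $C,\nu>0$ its $L_2(Q)$ covering numbers are at most $C\varepsilon^{-\nu}$ for all $Q$ and all $\varepsilon\in(0,1)$. Suppose also that, for some $c>0$,
\[
\sup_t|\sqrt n(\widehat\theta_t-\theta_0)-\Gn\phi_t|+\sup_{s,t}|\widehat\Sigma(s,t)-\Sigma(s,t)|=O_P(n^{-c}).
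\]
Then (A2) holds, and every $L_n=n^{o(1)}$, for example $L_n=\log n$, is admissible.
\end{lemma}

\subsection{Properties of the Orthogonalized Estimators}

Let $\psi^L_t$ be the element of least norm in the closure of $\{\phi_w:w\in\W_t(L)\}$, and put
\[
v^L_t=\|\psi^L_t\|^2,\qquad \I^*(t)=1/v^\infty_t .
\]
Thus $\I^*(t)$ is the supremum of the asymptotic information over all affine combinations of estimates available at time $t$. Let $B$ denote a standard Brownian motion.

\begin{theorem}[Asymptotic Properties]\label{th:main}
Assume (A1)--(A3), and let $L_n$ be admissible.
\begin{enumerate}
\item[(a)] For every $n$, $\widetilde\I_t$ is non-decreasing in $t$, and $\widetilde\I_t\ge\widehat\I_s$ for all $s\le t$.

\item[(b)] Suppose that $L_n=L$ is constant, or that $L_n\to L=\infty$. Then each $\widetilde\theta_t$ is RAL with influence function $\psi_t^L$, and $\widetilde\I_t/n\to1/v_t^L$ in probability. Its asymptotic variance satisfies $v^L_t\le\inf_{s\le t}\Sigma(s,s)$. If $L=\infty$, the estimators have independent increments:
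\[
\langle\psi^\infty_s,\psi^\infty_t\rangle=1/\I^*(t)\qquad(s\le t).
\]

\item[(c)] Suppose that $L_n\to\infty$. Let $\T_0\subset\T$ be compact, with the restriction of $\I^*$ to $\T_0$ continuous. Under $P_0$ and every local alternative, $\sup_{t\in\T_0}|\widetilde\I_t/n-\I^*(t)|\to0$ in probability, and
\[
\widetilde S_t\ \xrightarrow{D}\ B\{\I^*(t)\}+\tau\I^*(t)\qquad\text{in }\ell^\infty(\T_0).
\]

\item[(d)] Let $\U\subset(0,\infty)$ be compact, and let $b$ be continuous on $(0,\infty)$. Let the set $\mathcal A_n\subset\T$ of analysis times and the critical values $c_t$ depend on the data in any way, subject to
\[
\sup_{t\in\mathcal A_n}\big\{\mathrm{dist}(\widetilde\I_t/n,\U)+|c_t-b(\widetilde\I_t/n)|\big\}=o_P(1).
\]
Then, with no condition on $\I^*$ and no further condition on $L_n$,
\[
\limsup_{n\to\infty}P_0\big(\widetilde Z_t\ge c_t\text{ for some }t\in\mathcal A_n\big)
\le P\big(B(u)\ge\sqrt u\,b(u)\text{ for some }u\in\U\big).
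\]
The same bound holds for $-\widetilde Z_t$.
\end{enumerate}
\end{theorem}

If $\T$ is finite, $\Sigma$ is nonsingular and $L_n\to\infty$, the constraint is inactive with probability tending to one. The exact minimizer is then the estimator of VBR, and (a)--(c) recover the distributional and monotonicity conclusions of their theorem. For general $\T$ and analyses $t_1<\dots<t_K$, their combinations are among those that define $\I^*(t_k)$. Hence our asymptotic variance is at most theirs when $L_n\to\infty$.

Part (c) applies to every finite $\T_0$. In part (d), a finite $\U$ gives a group sequential design, and an interval gives continuous monitoring. For example, take $\U=[u_{\min},u_{\max}]$ and $b(u)=z\sqrt{u_{\max}/u}$, where $z$ is the upper $\alpha/2$ normal quantile. By the reflection principle, the one-sided error is asymptotically at most $\alpha$. This holds however the analyses in that information range are scheduled, even in response to the observed effect. The choice $L_n=1$ gives this guarantee with no tuning parameter.

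Two further results describe how far the theorem can be improved. Under a local alternative, $\sqrt n(\widehat\theta_t-\theta_0)$ converges to $\Theta(t)=\tau+G(t)$. The first result, a sequential form of the classical sufficiency property, shows that no use of this limiting path, linear or not, can do better than the process in (c).

\begin{proposition}[No Information Is Lost]\label{pr:suff}
There is a process $S(t)$, computed from $\{\Theta(s):s\le t\}$ and distributed as $B\{\I^*(t)\}+\tau\I^*(t)$, with the following property. For every sequential rule based on $\Theta$, there is a randomized sequential rule based on $S$ whose stopping time and decision have the same joint law, for every $\tau$.
\end{proposition}

The second result explains why a growing bound has to be tied to an error rate.

\begin{proposition}[Optimality Requires a Rate]\label{pr:rate}
Let $\T=\{t_1,t_2\}$, and consider any rule $\check\theta=\Gamma_n(\widehat\theta_{t_1},\widehat\theta_{t_2},\widehat\Sigma)$. Suppose that $\check\theta$ is asymptotically linear with influence function $\psi^\infty_{t_2}$ whenever (A1)--(A3) hold and $\Sigma$ is nonsingular. Then there is an example satisfying (A1)--(A3) in which $\sqrt n|\check\theta-\theta_0|\to\infty$ in probability.
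\end{proposition}

In particular, unconstrained orthogonalization can fail for a singular $\Sigma$ even with two analyses.

\section{Information Adaptive Design}\label{sec:inf}

Let $\T=[t_0,T]$. Suppose that information is monitored on a grid that contains $t_0$ and $T$ and whose mesh tends to zero.

\begin{corollary}[Information Adaptive Timing]\label{co:inf}
Assume (A1)--(A3), let $L_n\to\infty$ be admissible, and let $\I^*$ be continuous. Define the times $\widehat t_1,\dots,\widehat t_K$ and the levels $u_1,\dots,u_K$ in either of the following ways.
\begin{enumerate}
\item[(i)] Fix $\I^*(t_0)<u_1<\dots<u_K<\I^*(T)$. Let $\widehat t_k$ be the first grid time with $\widetilde\I_t\ge nu_k$, or $T$ if there is none.
\item[(ii)] Let $\widehat t_k$ be any random times converging in probability to constants $t_k^*$, and put $u_k=\I^*(t_k^*)$.
\end{enumerate}
Then, under $P_0$ and every local alternative, $\widetilde\I_{\widehat t_k}/n\to u_k$ in probability, and
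\[
(\widetilde Z_{\widehat t_k})_{k\le K}\ \xrightarrow{D}\ \big(B(u_k)/\sqrt{u_k}+\tau\sqrt{u_k}\big)_{k\le K}.
\]
\end{corollary}

The Type~I error and power computed at the design stage are therefore asymptotically exact under (i). This includes two-sided boundaries and binding futility boundaries. The corollary proves, for our estimators, the kind of limit that VBR assume in their Section~4. Under (i) the analysis times need not even converge, since $\I^*$ may be flat at a threshold.

Case (ii) covers timing by the original information $\widehat\I_t$, when $1/\Sigma(t,t)$ is continuous and strictly increasing and the thresholds, divided by $n$, are fixed interior points of its range. The first crossing times then converge by (A3).

\section{Application to the Standardization Estimator}\label{sec:stand}

Let a binary outcome $Y$ be observed $d>0$ time units after entry, and let $\theta$ be the risk difference. At time $t$, fit a logistic regression of $Y$ on $(1,W)$ in each arm, using the participants whose outcome is known. Let $\widehat\theta_t$ be the difference between the two predictions, averaged over everyone enrolled. This is the standardization estimator used by VBR. The working models may be wrong.

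Take $\T=[t_0,T]$ with $d<t_0<T$, and assume the following.
\begin{enumerate}
\item[(S1)] Throughout the model, $E$ is independent of $(W,A,Y)$, and $A$ is independent of $W$. Also $\pi=P_0(A=1)\in(0,1)$.
\item[(S2)] $W$ is bounded with nonsingular covariance matrix, and $0<P_0(Y=1\mid A,W)<1$ almost surely.
\item[(S3)] The distribution function $F$ of $E$ has a bounded density, which is bounded away from zero on $[0,T-d]$.
\end{enumerate}
Let $m_a(W)$ be the limit of the fitted probability in arm $a$, and put
\[
R=\frac{A\{Y-m_1(W)\}}{\pi}-\frac{(1-A)\{Y-m_0(W)\}}{1-\pi},\qquad M=m_1(W)-m_0(W)-\theta_0 .
\]
With $p_t=F(t-d)$ and $q_t=F(t)$, the influence function is
\begin{equation}\label{eq:if}
\phi_t=1(E\le t-d)\,R/p_t+1(E\le t)\,M/q_t .
\end{equation}
We use the sandwich estimator obtained by substituting the estimates at time $t$ into \eqref{eq:if}.

\begin{proposition}[Validity and Strict Gain]\label{pr:stand}
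Under (S1)--(S3), assumptions (A1)--(A3) hold, $L_n=\log n$ is admissible, and $\I^*$ is continuous on $[t_0,T]$.

Suppose in addition that $\rho=\E(RM)\ne0$, and let $t_0+d\le t_1<\dots<t_K<T$. Then, for every $k$, $\widetilde\theta_{t_k}$ has strictly smaller asymptotic variance than the estimator of VBR for the analyses $t_1,\dots,t_k$.
\end{proposition}

The covariance $\rho$ is zero when both working models are correct. For an example with $\rho\neq0$, let $W$ be uniform on $\{0,1,2\}$, and let the success probability under control be constant. Under treatment, let it be $\expit(W)$ plus $1/20$, $-2/20$ and $1/20$ at $W=0,1,2$. This perturbation is orthogonal to $1$ and $W$, so $m_1(W)=\expit(W)$ and
\[
\rho=\{\expit(0)-2\,\expit(1)+\expit(2)\}/60<0.
\]

\section{Discussion}\label{sec:disc}

Bounding the weights frees orthogonalization from a fixed schedule of analyses. A constant bound protects the Type~I error and never increases the asymptotic variance. A slowly growing bound also gives exact independent increments in the limit, together with the information $\I^*$.

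The results have some limitations. They are asymptotic for each fixed $P_0$, and we have not studied the choice of $L_n$ in small trials. Where $\I^*$ jumps, we prove the error bound in Theorem~\ref{th:main}(d), but not uniform convergence across the jump. Proposition~\ref{pr:suff} is relative to the chosen estimator, so a better estimator may carry more information. Finally, we allow the analysis times and the stopping of the trial to depend on the data. We do not treat designs that close recruitment adaptively and then continue follow-up.

\appendix

\section{Asymptotics of the Minimization Procedure}

We use the following published results. VW denotes van der Vaart and Wellner (1996).
\begin{enumerate}
\item[(T1)] An asymptotically linear estimator is regular if and only if its influence function is a gradient, that is, its inner product with each score equals the corresponding derivative of $\theta$. This follows from Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 25).
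\item[(T2)] A tight centered Gaussian element of $\ell^\infty(\T)$ has an integrable supremum. Its paths are uniformly continuous, and $\T$ is totally bounded, for the standard deviation semimetric (VW, Example 1.5.10 and Appendix A.2). Convergence in distribution to a tight limit can be realized as convergence in outer probability, on a space that also carries the data (VW, Theorem 1.10.4 and Addendum 1.10.5).
\item[(T3)] Let a separable centered Gaussian process have covering numbers $N(\varepsilon)$ for that semimetric. The expected supremum of its increments over distances at most $\delta$ is at most $C\int_0^\delta\sqrt{\log N(\varepsilon)}\,d\varepsilon$ (VW, Corollary 2.2.8).
\item[(T4)] Let $\zeta$ and $\zeta'$ be centered Gaussian vectors with unit variances and $\E\zeta_i\zeta_j\ge\E\zeta_i'\zeta_j'$ for all $i,j$. Then $P(\zeta_i>c_i\text{ for some }i)\le P(\zeta_i'>c_i\text{ for some }i)$ for all constants $c_i$ (Slepian, 1962).
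\item[(T5)] For a class of functions as in Lemma~\ref{le:adm}(ii), the sample can be coupled with the limiting Gaussian process so that its uniform distance from $\Gn$ is $O_P(n^{-1/(2+5\nu)}\log n)$ (Berthet and Mason, 2006, Proposition 1).
\end{enumerate}

\subsection{The Population Problem}

Let $C_t^L$ be the closure of $\{\phi_w:w\in\W_t(L)\}$. These sets are convex and increase with $t$ and $L$. The first order condition for the element of least norm gives, for all $f\in C^L_t$,
\begin{equation}\label{eq:proj}
\langle f,\psi^L_t\rangle\ge v_t^L,\qquad\text{and hence}\qquad\|f-\psi^L_t\|^2\le\|f\|^2-v^L_t .
\end{equation}
In particular, for $s\le t$,
\begin{equation}\label{eq:incr}
\langle\psi^L_s,\psi^L_t\rangle\ge v^L_t,\qquad
\|\psi_s^L-\psi_t^L\|^2\le v_s^L-v_t^L,\qquad
\|\psi^L_t-\psi^\infty_t\|^2\le v^L_t-v^\infty_t .
\end{equation}
Every finitely supported $w$ has finite $\ell_1$ norm, so $v^L_t\downarrow v^\infty_t$ as $L\to\infty$. Every $f\in C_t^\infty$ has $\langle f,g\rangle=1$. With $\bar\sigma^2=\sup_t\Sigma(t,t)$, which is finite by (T2), it follows that
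\begin{equation}\label{eq:range}
\|g\|^{-2}\le v_t^L\le\inf_{s\le t}\Sigma(s,s)\le\bar\sigma^2 .
\end{equation}

Let $\Hs_t$ be the closed linear span of $\{\phi_s:s\le t\}$, and let $\Pi_t$ be the projection onto it. Since $\langle\phi_w,g\rangle=\sum_sw_s$, we have $C_t^\infty=\{f\in\Hs_t:\langle f,\Pi_tg\rangle=1\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:score}
\I^*(t)=\|\Pi_tg\|^2,\qquad \I^*(t)\,\psi^\infty_t=\Pi_tg .
\end{equation}

\subsection{Proof of Lemma~\ref{le:adm}}

Let $N(\varepsilon)$ be the covering number of $\T$ by open balls for the semimetric $\|\phi_s-\phi_t\|$. Put
\[
\mu(\varepsilon)=\E\sup\{|G(s)-G(t)|:\|\phi_s-\phi_t\|<\varepsilon\}.
\]
By (T2) and dominated convergence, $N(\varepsilon)<\infty$ and $\mu(\varepsilon)\to0$ as $\varepsilon\to0$. By path continuity, the suprema here and in $\Omega$ can be taken over countable sets. We claim that
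\begin{equation}\label{eq:mod}
\omega(\delta)\le\delta\sqrt{N(\varepsilon)}+\mu(\varepsilon)\qquad(\delta,\varepsilon>0).
\end{equation}

Take an $\varepsilon$-net with $N(\varepsilon)$ points, and an orthonormal basis $(e_j)$ of the span of their influence functions. Let $\xi_j$ be the corresponding linear combinations of the values of $G$ on the net. These are independent standard normal variables. The process
\[
G^\perp(s)=G(s)-\sum_j\langle\phi_s,e_j\rangle\xi_j
\]
is independent of $(\xi_j)$ and vanishes on the net. If $s'$ is a net point within $\varepsilon$ of $s$, then $G^\perp(s)=\E\{G(s)-G(s')\mid G^\perp\}$. Jensen's inequality gives $\E\sup_s|G^\perp(s)|\le\mu(\varepsilon)$. For $|w|_1\le1$ and $\|\phi_w\|<\delta$,
\[
|G_w|=\Big|\sum_j\langle\phi_w,e_j\rangle\xi_j+\sum_sw_sG^\perp(s)\Big|
\le\delta\Big(\sum_j\xi_j^2\Big)^{1/2}+\sup_s|G^\perp(s)| .
\]
Taking the supremum and then expectations proves \eqref{eq:mod}. Hence $\omega(\delta)\to0$ as $\delta\to0$.

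For (i), (T2) and (A3) give a coupling in which the left side of \eqref{eq:rate} is $o_P(1)$. It is therefore $O_P(r_n)$ for some error rate. Take $\bar L_n=\{\sqrt{r_n}+\omega(\sqrt{r_n})\}^{-1/2}$.

For (ii), (T5) gives (A2) and an error rate that is a negative power of $n$. By (T3), $\mu(\varepsilon)=O\{\varepsilon\sqrt{\log(1/\varepsilon)}\}$. Taking $\varepsilon=\delta^{1/\nu}$ in \eqref{eq:mod} shows that $\omega(\delta)=O(\delta^{c'})$ for some $c'>0$. Thus $\sqrt{r_n}+\omega(\sqrt{r_n})$ decays at least as a power of $n$. \hfill$\square$

\subsection{Uniform Approximation}

Since $\Omega$ is monotone and $\omega(\delta)\to0$, almost surely $\Omega(\delta)\to0$ as $\delta\to0$. For $|w|_1,|w'|_1\le L<\infty$,
\begin{equation}\label{eq:cont}
\|\phi_w-\phi_{w'}\|<2L\delta\quad\Longrightarrow\quad|G_w-G_{w'}|\le2L\,\Omega(\delta).
\end{equation}
So, almost surely, $\phi_w\mapsto G_w$ is well defined and uniformly continuous on $\{\phi_w:|w|_1\le L\}$. Write $G[f]$ for its continuous extension to the closure, where \eqref{eq:cont} still holds. For any other $f$ in the closed span of the $\phi_t$, define $G[f]$ as the mean square limit of $G_w$ as $\phi_w\to f$. For nonrandom arguments, the variables $G[f]$ are jointly Gaussian and centered, with covariances $\langle f,f'\rangle$.

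\begin{lemma}\label{le:approx}
If $L_n$ is admissible then, in the corresponding coupling \eqref{eq:rate},
\[
\sup_t|\widehat v_t-v_t^{L_n}|=o_P(1),\qquad
\sup_t\big|\sqrt n(\widetilde\theta_t-\theta_0)-G[\psi_t^{L_n}]\big|=o_P(1).
\]
\end{lemma}

\noindent\emph{Proof.} Write $L=L_n$ and $\epsilon_n=\sup|\widehat\Sigma-\Sigma|$. On $\W_t(L)$, the objective in Step~2 differs from $\|\phi_w\|^2$ by at most $L^2\epsilon_n$. Hence $|\widehat v_t-v^L_t|\le L^2\epsilon_n=O_P(L^2r_n)=o_P(1)$. By \eqref{eq:proj},
\[
\sup_t\|\phi_{\widehat w_t}-\psi^L_t\|^2\le2L^2\epsilon_n+1/n=O_P(L^2r_n).
\]
Given $\eta>0$, choose $\kappa\ge1$ so that this bound is below $(2L\kappa)^2r_n$ with probability at least $1-\eta$ for large $n$. The implication \eqref{eq:cont} holds for all weights simultaneously, so it applies to the random $\widehat w_t$. On the event just described,
\[
\sup_t\big|G_{\widehat w_t}-G[\psi^L_t]\big|\le2L\,\Omega(\kappa\sqrt{r_n})\le2L\kappa\,\Omega(\sqrt{r_n}).
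\]
The second inequality follows by replacing $w$ with $w/\kappa$ in the definition of $\Omega$. The right side has expectation $2L\kappa\,\omega(\sqrt{r_n})\to0$. Finally, the weights sum to one, so \eqref{eq:rate} gives $\sup_t|\sqrt n(\widetilde\theta_t-\theta_0)-G_{\widehat w_t}|=O_P(Lr_n)=o_P(1)$. \hfill$\square$

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{co:inf}}

\subsection*{Monotonicity and Precision}

The sets $\W_t(L_n)$ increase with $t$ and contain the unit vector at each $s\le t$. This proves (a). The variance inequality in (b) is part of \eqref{eq:range}.

\subsection*{Asymptotic Linearity and Regularity}

Fix $t$. In both cases of (b), $v_t^{L_n}\to v^L_t$, and $\psi_t^{L_n}\to\psi^L_t$ by \eqref{eq:incr}. Lemma~\ref{le:approx} gives $\widetilde\I_t/n\to1/v_t^L$.

Given $\varepsilon>0$, choose a fixed $w\in\W_t(L)$ with $\|\phi_w-\psi_t^L\|\le\varepsilon$. By (A1) and \eqref{eq:rate}, $G_w=\Gn\phi_w+o_P(1)$. Lemma~\ref{le:approx} then yields
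\[
\sqrt n(\widetilde\theta_t-\theta_0)-\Gn\psi^L_t=\big(G[\psi^{L_n}_t]-G_w\big)+\Gn(\phi_w-\psi^L_t)+o_P(1).
\]
The first two terms on the right have mean zero and standard deviation at most $\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the left side is $o_P(1)$. Affine combinations and $L_2$ limits of gradients are gradients, so $\widetilde\theta_t$ is regular by (T1).

\subsection*{Independent Increments and Brownian Limit}

For $s\le t$, \eqref{eq:score} gives
\[
\I^*(s)\I^*(t)\langle\psi^\infty_s,\psi^\infty_t\rangle=\langle\Pi_sg,\Pi_tg\rangle=\I^*(s).
\]
This completes (b). It also shows that $\I^*(t)G[\psi_t^\infty]$ has the finite dimensional laws of $B\{\I^*(t)\}$. We choose a version of it that is a continuous function of $\I^*(t)$.

For (c), we first show that
\[
\eta_n^2:=\sup_{t\in\T_0}(v_t^{L_n}-v_t^\infty)\to0.
\]
Fix $\varepsilon>0$. The sets $\{t\in\T_0:j\varepsilon\le v^\infty_t\le(j+1)\varepsilon\}$, $j=0,1,\dots$, are compact, and finitely many are nonempty. If $s_j$ is the least element of one of them, then $v^{L_n}_t-v^\infty_t\le v^{L_n}_{s_j}-v^\infty_{s_j}+\varepsilon$ throughout that set. Thus $\limsup\eta_n^2\le\varepsilon$, as required. Together with Lemma~\ref{le:approx} and \eqref{eq:range}, this proves the uniform convergence of the information under $P_0$.

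Next consider the Gaussian process $D_n(t)=G[\psi^{L_n}_t]-G[\psi^\infty_t]$ on $\T_0$. Put $\Lambda_n(t)=v^{L_n}_t+v^\infty_t\in[0,2\bar\sigma^2]$. Both summands are non-increasing in $t$, so \eqref{eq:incr} gives
\[
\E D_n(t)^2\le\eta_n^2,\qquad \E\{D_n(s)-D_n(t)\}^2\le2|\Lambda_n(s)-\Lambda_n(t)|.
\]
The paths of $D_n$ are continuous functions of $\Lambda_n(t)$, so suprema reduce to a countable set. Its covering numbers are at most $1+4\bar\sigma^2/\varepsilon^2$, whatever the value of $L_n$. By (T3),
\[
\E\sup_{t\in\T_0}|D_n(t)|\le\eta_n+C\int_0^{2\eta_n}\sqrt{\log(1+4\bar\sigma^2/\varepsilon^2)}\,d\varepsilon\ \longrightarrow\ 0 .
\]
With Lemma~\ref{le:approx}, we obtain $\sup_{t\in\T_0}|\widetilde S_t-\I^*(t)G[\psi^\infty_t]|=o_P(1)$. This proves (c) under $P_0$. It also shows that $\widetilde S$ is asymptotically equicontinuous for the totally bounded semimetric $|\I^*(s)-\I^*(t)|$.

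Local alternatives are contiguous to $P_0$, so this equicontinuity and the convergence of the information persist under them. By (b) and Le Cam's third lemma, the finite dimensional limits are shifted by $\tau\langle\Pi_tg,g\rangle=\tau\I^*(t)$. This proves (c).

\subsection*{Type I Error Control}

Put $u_n(t)=1/v_t^{L_n}$ and $Z_n^*(t)=\sqrt{u_n(t)}\,G[\psi^{L_n}_t]$. The function $u_n$ is nonrandom and takes values in $[\bar\sigma^{-2},\|g\|^2]$. The Gaussian process $Z_n^*$ has unit variance, and \eqref{eq:incr} gives
\[
\E Z_n^*(s)Z_n^*(t)\ge\sqrt{u_n(s)/u_n(t)}\qquad(s\le t).
\]
The right side is the correlation of $B(u)/\sqrt u$ between $u_n(s)$ and $u_n(t)$.

By \eqref{eq:incr} and \eqref{eq:cont}, $Z_n^*(t)$ is a continuous function of $u_n(t)$. We may therefore apply (T4) to finite sets that increase to a countable dense set. For every compact $\U'\subset(0,\infty)$ and continuous $\beta$, this gives
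\begin{equation}\label{eq:slep}
P\big(Z_n^*(t)>\beta\{u_n(t)\}\text{ for some $t$ with }u_n(t)\in\U'\big)
\le P\Big(\max_{u\in\U'}\Big\{\frac{B(u)}{\sqrt u}-\beta(u)\Big\}>0\Big).
\end{equation}
Applying this to $\pm Z_n^*$ with constant $\beta$ shows that $\sup_t|Z_n^*(t)|=O_P(1)$. Lemma~\ref{le:approx} now implies
\[
\sup_t|\widetilde Z_t-Z_n^*(t)|+\sup_t|\widetilde\I_t/n-u_n(t)|=o_P(1).
\]

For small $\varepsilon>0$, let $\U^\varepsilon$ be the closed $\varepsilon$-neighborhood of $\U$. Outside an event of vanishing probability, $\widetilde Z_t\ge c_t$ at some $t\in\mathcal A_n$ implies that $u_n(t)\in\U^\varepsilon$ and $Z_n^*(t)>b\{u_n(t)\}-\varepsilon$. By \eqref{eq:slep}, the upper limit in (d) is at most
\[
P\Big(\max_{u\in\U^\varepsilon}\{B(u)/\sqrt u-b(u)\}\ge-\varepsilon\Big).
\]
As $\varepsilon\downarrow0$, these events decrease to the Brownian event in (d), by compactness and path continuity. The argument for $-\widetilde Z_t$ is the same. \hfill$\square$

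\subsection*{Information Adaptive Timing}

Apply (c) with $\T_0=[t_0,T]$. In case (i), with probability tending to one, the threshold is reached and $\widehat t_k$ has a predecessor $\widehat t_k^-$ in the grid. Then $\widetilde\I_{\widehat t_k^-}<nu_k\le\widetilde\I_{\widehat t_k}$. Uniform convergence of the information and uniform continuity of $\I^*$ give $\I^*(\widehat t_k)\to u_k$ in probability. Choose any $t_k^*$ with $\I^*(t_k^*)=u_k$. In case (ii), $\I^*(\widehat t_k)\to u_k$ by continuity.

In both cases, equicontinuity for $|\I^*(s)-\I^*(t)|$ gives $\widetilde S_{\widehat t_k}-\widetilde S_{t^*_k}=o_P(1)$. The corollary follows from (c), because $\widetilde Z_t=\widetilde S_t/(\widetilde\I_t/n)^{1/2}$. \hfill$\square$

\section{Proof of Proposition~\ref{pr:stand}}

\subsection*{Uniform Expansion}

Let $\widehat P_x$ denote the average over participants with $E\le x$. For a bounded $f(W,A,Y)$, the functions $1(E\le x)f$ form a bounded VC-subgraph class. Hence $\widehat P_xf-\E f=O_P(n^{-1/2})$ uniformly in $x\ge t_0-d$. All orders below are uniform in $t$.

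Let $m(W;\beta)$ be the logistic model. By (S2), its expected log likelihood in arm $a$ has a finite maximizer $\beta_a$ with negative definite Hessian. The average log likelihood at time $t$ is concave and has bounded third derivatives. At $\beta_a$, its gradient is $O_P(n^{-1/2})$ and its Hessian converges uniformly. Therefore $\widehat\beta_{a,t}-\beta_a=O_P(n^{-1/2})$.

By the score equation for the intercept, the standardized mean in arm $a$ equals $J_t(\widehat\beta_{a,t})$, where
\[
J_t(\beta)=\widehat P_t\,m(W;\beta)+\frac{\widehat P_{t-d}[1(A=a)\{Y-m(W;\beta)\}]}{\widehat P_{t-d}\,1(A=a)} .
\]
The second derivatives of $J_t$ are bounded. Its gradient at $\beta_a$ is $O_P(n^{-1/2})$, because $A$ is independent of $W$. So $J_t(\widehat\beta_{a,t})=J_t(\beta_a)+O_P(1/n)$.

The population score equation gives $\E[1(A=a)(Y-m_a)]=0$, and hence $\E m_a=\E(Y\mid A=a)$. Thus $J_t(\beta_a)-\E m_a$ is a sum of two ratios with centered numerators. Replacing their denominators by expectations costs $O_P(1/n)$. It follows that
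\[
\sup_t|\sqrt n(\widehat\theta_t-\theta_0)-\Gn\phi_t|=O_P(n^{-1/2}).
\]

Under (S1), a score has the form $g_1(E)+g_2(W,A,Y)$, and its inner product with $\phi_t$ is $\E\{(R+M)g_2\}$. The function $R+M$ is the usual augmented inverse probability weighted gradient of the risk difference. So (A1) holds by (T1).

The class $\{\phi_t\}$ combines two bounded VC-subgraph classes with bounded coefficients, and it is pointwise right continuous in $t$. It therefore meets the conditions of Lemma~\ref{le:adm}(ii), and the products $\phi_s\phi_t$ form a Donsker class. Also $\max_i|\widehat\phi_{t,i}-\phi_t(X_i)|=O_P(n^{-1/2})$. Hence $\sup|\widehat\Sigma-\Sigma|=O_P(n^{-1/2})$, and Lemma~\ref{le:adm}(ii) applies.

The same argument with $R=V$ and $M=0$ covers the running average of Proposition~\ref{pr:fail} under (S1) and (S3). There $\I^*(t)=p_t/\E V^2$, so Theorem~\ref{th:main} permits any number of analyses in $[t_0,T]$.

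\subsection*{Continuity of the Information}

For $x\ge0$, put $h_w(x)=\sum_{s\ge x}w_s/p_s$ and $\ell_w(x)=\sum_{s\ge x}w_s/q_s$. Then
\[
\phi_w=h_w(E+d)R+\ell_w(E)M.
\]
The function $\lambda(s)=p_s/q_s$, extended as a constant on $[0,t_0]$, is Lipschitz. Writing $\lambda(s)=\lambda(x)+\int_x^s\lambda'$ gives
\[
\ell_w(x)=\lambda(x)h_w(x)+\int_x^T\lambda'(y)h_w(y)\,dy\qquad(0\le x\le T).
\]
As the density of $E$ is bounded, $\|\phi_w\|^2\le C\int_0^Th_w^2$. In the other direction,
\[
\|\phi_w\|^2\ge\E\,\mathrm{Var}(\phi_w\mid E,A,W)=\E h_w(E+d)^2\cdot\E\,\mathrm{Var}(R\mid A,W)\ge c\int_d^Th_w^2\ge c'\int_0^Th_w^2,
\]
with $c,c'>0$. The last step uses the fact that $h_w$ is constant on $[0,t_0]$ and $t_0>d$.

Thus $\phi_w\mapsto h_w$ extends to a linear homeomorphism from $\Hs_T$ onto a closed subspace of $L_2[0,T]$. It carries $\Hs_t$ onto the functions that are constant on $[0,t_0]$ and vanish on $(t,T]$. Consequently $\bigcap_{s>t}\Hs_s=\Hs_t$ for $t<T$, and $\bigcup_{s<t}\Hs_s$ is dense in $\Hs_t$ for $t>t_0$. So $t\mapsto\Pi_tg$ is continuous, and by \eqref{eq:score} so is $\I^*$.

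\subsection*{Strict Efficiency Improvement}

From \eqref{eq:if}, for $s\le t$,
\[
\Sigma(s,t)=\frac{\E R^2}{p_t}+\frac{\E M^2+\rho}{q_t}+\frac{\rho}{\max(q_s,p_t)} .
\]
Suppose that an affine combination $f=\sum_{j\le k}w_j\phi_{t_j}$ had variance $1/\I^*(t_k)$. Then $f=\psi^\infty_{t_k}$, and \eqref{eq:score} shows that $\langle f,\phi_s\rangle$ is constant for $s\in[t_0,t_k]$.

Let $j$ be the first index with $w_j\ne0$. Note that $t_0\le t_j-d<T-d$. For $s$ slightly above $t_j-d$, the formula for $\Sigma$ gives
\[
\langle f,\phi_s\rangle=\text{constant}+w_j\rho/F(s).
\]
By (S3), $F$ is strictly increasing there, which is a contradiction. \hfill$\square$

\section{Proofs of Propositions~\ref{pr:fail}--\ref{pr:rate}}

\subsection*{Breakdown With Many Analyses}

Number the $V_i$ in order of arrival. They are bounded and centered, with variance $\sigma^2=9\gamma/2$ and third moment $\mu_3=-27\gamma/4$. Thus $\mu_3/\sigma^3=-(2\gamma)^{-1/2}$. Let $m_k=n_k-n_{k-1}$. Let $\bar V_k$ and $U_k$ be the averages of $V$ and $V^2$ over the $k$th group, and let $\widehat\theta_k$ be the average of $V$ over the first $k$ groups.

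Put $Q_0=0$ and $Q_k=\sum_{i\le n_k}(V_i-\widehat\theta_k)^2$. The estimated influence function is $(n/n_k)1(i\le n_k)(V_i-\widehat\theta_k)$. So the estimated covariance of $n_k\widehat\theta_k$ and $n_l\widehat\theta_l$ is $Q_{\min(k,l)}$. The group means are therefore estimated to be uncorrelated, with variances $s_k^2/m_k$, where
\[
s_k^2=\frac{Q_k-Q_{k-1}}{m_k}=U_k+\zeta_k,\qquad
\zeta_k=-\bar V_k^2+\frac{n_{k-1}}{n_k}(\bar V_k-\widehat\theta_{k-1})^2 .
\]
The last term is zero for $k=1$. Affine combinations of the $\widehat\theta_k$ are the same as affine combinations of the $\bar V_k$. The minimizer thus uses inverse variance weights, and
\[
Z_K^{\mathrm{VBR}}=\frac{\sum_km_k\bar V_k/s_k^2}{(\sum_km_k/s_k^2)^{1/2}} .
\]

Hoeffding's inequality and a union bound give $\max_k|s_k^2-\sigma^2|=o_P(1)$. For each fixed $q$, the $L_q$ norms of $\bar V_k$ and $U_k-\sigma^2$ are $O(m_k^{-1/2})$, and that of $\zeta_k$ is $O(1/m_k)$, uniformly in $k$. On the event $\min_ks_k^2\ge\sigma^2/2$,
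\[
\Big|\frac{m_k\bar V_k}{s_k^2}-\frac{m_k\bar V_k}{\sigma^2}+\frac{m_k\bar V_k(U_k-\sigma^2)}{\sigma^4}\Big|
\le Cm_k|\bar V_k|\{|\zeta_k|+(s_k^2-\sigma^2)^2\}.
\]
The right side has expectation $O(m_k^{-1/2})$, so its sum over $k$ is $o_P(K)$. The variables $m_k\bar V_k(U_k-\sigma^2)$ are independent, with mean $\mu_3$ and bounded variance. Hence
\[
\sum_k\frac{m_k\bar V_k}{s_k^2}=\frac{1}{\sigma^2}\sum_{i\le n}V_i-\frac{K\mu_3}{\sigma^4}+O_P(\sqrt K)+o_P(K).
\]
The denominator of $Z_K^{\mathrm{VBR}}$ is $\sqrt n\,\sigma^{-1}\{1+o_P(1)\}$, and $K/n\to0$. The result follows with $\xi_n=\sum_iV_i/(\sigma\sqrt n)$. \hfill$\square$

\subsection*{No Information Is Lost}

For $f\in\Hs_t$, put $\Theta[f]=G[f]+\tau\langle f,g\rangle$. Choose weights supported up to time $t$ for which $\phi_w\to f$ geometrically fast. For every $\tau$, $\Theta[f]$ is the almost sure limit of $\sum_sw_s\Theta(s)$. So it is computed from the path up to time $t$ without knowledge of $\tau$. Define $S(t)=\Theta[\Pi_tg]$. It has the stated law by \eqref{eq:score}.

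Let $f_t$ be the projection of $\phi_t$ onto the closed span of $\{\Pi_sg:s\le t\}$. The residual $\phi_t-f_t$ lies in $\Hs_t$ and is orthogonal to $\Pi_sg$ for $s\le t$. Being orthogonal to $\Pi_tg$, it is also orthogonal to $g$ and to $\Pi_sg$ for $s>t$. Hence
\[
\Theta(t)=\Theta[f_t]+G[\phi_t-f_t].
\]
The first term is a function of $\{S(s):s\le t\}$ that does not involve $\tau$. The second is a process independent of $S$, whose law does not involve $\tau$. Replace it by a simulated independent copy. This builds from $S$, without looking ahead, a process with the law of $\Theta$ for every $\tau$. Apply the given rule to that process. \hfill$\square$

\subsection*{Optimality Requires a Rate}

Let all records be complete at $t_1$, with $P(A=1)=1/2$ by design, and let $\theta$ be the difference in means. Under $P_0$, let $A$, $W$ and $Y-W$ be independent, with the last two standard normal. Then $\theta_0=0$. Let $y_n$ and $x_n$ be the sample means of $2(2A-1)Y$ and $2(2A-1)W$. The variables $\sqrt n(y_n-x_n)$ and $\sqrt nx_n$ are independent $N(0,4)$.

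For a fixed integer $j\ge1$, the RAL pair $(y_n,\ y_n+j^{-2}x_n)$ has a nonsingular covariance matrix $\Sigma_j$. Its best affine combination is $y_n-x_n$. By hypothesis,
\[
\sqrt n\,\Gamma_n(y_n,\ y_n+j^{-2}x_n,\ \Sigma_j)=\sqrt n(y_n-x_n)+o_P(1).
\]
The law of $(\sqrt ny_n,\sqrt nx_n+j)$ is absolutely continuous with respect to that of $(\sqrt ny_n,\sqrt nx_n)$, and neither depends on $n$. We may therefore replace $x_n$ by $x_n+j/\sqrt n$:
\[
\sqrt n\,\Gamma_n\big(y_n,\ y_n+j^{-2}(x_n+j/\sqrt n),\ \Sigma_j\big)=\sqrt n(y_n-x_n)-j+o_P(1).
\]
By a diagonal argument, this remains true for some sequence $j=j_n\to\infty$. Take the three arguments of $\Gamma_n$ in this display as $\widehat\theta_{t_1}$, $\widehat\theta_{t_2}$ and $\widehat\Sigma$. The two estimators differ by $o_P(n^{-1/2})$, so they are RAL with the same influence function. Moreover, $\Sigma_{j_n}$ converges to their asymptotic covariance matrix. Thus (A1)--(A3) hold, while $\sqrt n\,\check\theta\to-\infty$ in probability. \hfill$\square$

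\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Altonji, J. G. and Segal, L. M. (1996). Small-sample bias in GMM estimation of covariance structures. \emph{Journal of Business \& Economic Statistics} 14, 353--366.
\item Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. \emph{IMS Lecture Notes--Monograph Series} 51, 155--172.
\item Burdon, A. J., Hampson, L. V. and Jennison, C. (2022). Joint modelling of longitudinal and time-to-event data applied to group sequential clinical trials. arXiv:2211.16138.
\item Fan, J., Zhang, J. and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. \emph{Journal of the American Statistical Association} 107, 592--606.
\item Grenander, U. (1950). Stochastic processes and statistical inference. \emph{Arkiv f\"or Matematik} 1, 195--277.
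\item Jennison, C. and Turnbull, B. W. (1997). Group-sequential analysis incorporating covariate information. \emph{Journal of the American Statistical Association} 92, 1330--1341.
\item Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika} 70, 659--663.
\item Mathis, C. and Waudby-Smith, I. (2026). Confidence horizons. arXiv:2608.03889.
\item Mehta, C. R. and Tsiatis, A. A. (2001). Flexible sample size considerations using information-based interim monitoring. \emph{Drug Information Journal} 35, 1095--1112.
\item Parzen, E. (1961). An approach to time series analysis. \emph{Annals of Mathematical Statistics} 32, 951--989.
\item Scharfstein, D. O., Tsiatis, A. A. and Robins, J. M. (1997). Semiparametric efficiency and its implication on the design and analysis of group-sequential studies. \emph{Journal of the American Statistical Association} 92, 1342--1350.
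\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal} 41, 463--501.
\item Tsiatis, A. A. and Davidian, M. (2025). Independent increments and group sequential tests. arXiv:2506.15599.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Van Lancker, K., Betz, J. and Rosenblum, M. (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.
\end{list}

\end{document}
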